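\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\vol}{vol}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\nr}[1]{\lVert #1\rVert}

\title{Pointwise consistency of the kriging predictor\\ along random designs: an exact integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazquez and Bect proved that kriging is consistent at a point for all
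continuous functions exactly when its Lebesgue constant at that point is
bounded. They left open whether it is. We answer this question for random,
possibly adaptive, designs in $\RR^d$ and for a class of covariances that
contains the Mat\'ern and exponential families. The Lebesgue constant is
always bounded in probability. It is almost surely unbounded unless $d=1$
and the smoothness $\nu$ is at most $1/2$. For every $d$ and every
$\nu>1/2$, we find the exact order of its tail, an integral test for its
almost sure growth, and the exact modulus of continuity needed for almost
sure consistency.
\end{abstract}

\section{Introduction}

In a computer experiment, an expensive function $f:\RR^d\to\RR$ is evaluated
at points $x_1,x_2,\dots$, and \emph{kriging} is used to predict its value at
another point~$x$. The covariance is chosen by the user, and $f$ may be much
rougher than this choice suggests. One would still like the prediction to
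converge to $f(x)$ when $f$ is continuous and the design accumulates at~$x$.

Yakowitz and Szidarovszky (1985) asserted that this happens when the spectral
density decays at most polynomially. Vazquez and Bect (2009) found a gap in
the argument. Their Theorem~2 shows that the assertion is equivalent to the
boundedness of the \emph{Lebesgue constant}, the $\ell^1$-norm of the kriging
weights, but does not say when this condition holds.

Subsequent positive results mainly concern quasi-uniform designs. For these,
De~Marchi and Schaback (2010) obtained a bound of order $\sqrt n$.
Hangelbroek, Narcowich and Ward (2010) proved boundedness for certain Sobolev
kernels on closed manifolds, and Ehring, Vogel and Haasdonk (2025) did so on
intervals for Mat\'ern kernels of integer Sobolev order. The error bounds of
Narcowich, Ward and Wendland (2006) allow a rough~$f$, but require Sobolev
smoothness above $d/2$ and contain a power of the mesh ratio, which grows
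polynomially for random points. Bounded weights remain a hypothesis in recent
work such as Okano, Kurisu and M\"uller (2026).

This paper determines the behaviour of the Lebesgue constant for random
designs. For example, take a Mat\'ern covariance of smoothness $\nu>1$ in
dimension $d\ge2$, and independent uniform points in a cube around~$x$.
Kriging then converges in probability for every continuous~$f$. It converges
almost surely for all $f$ with modulus of continuity $\omega$ at $x$ if and
only if
\[
\int_0^1\omega(h)^d\,\frac{dh}{h}<\infty .
\]

Section~\ref{s:set} sets out the assumptions and two problems.
Section~\ref{s:leb} states the results on the Lebesgue constant, and
Section~\ref{s:con} those on consistency. Sections~\ref{s:loc}
and~\ref{s:wei} prove deterministic estimates for the weights, from which
Section~\ref{s:pro} derives the theorems.

\section{Two formulations of the problem for random designs}\label{s:set}

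Let $k$ be a stationary covariance on $\RR^d$, with spectral density $S$ and
reproducing kernel Hilbert space~$\HH$. The mean is zero. Write
$\br\zeta=(1+|\zeta|^2)^{1/2}$.

\begin{assum}\label{a:cov}
The density $S$ is positive and smooth. There are $\nu,c>0$ such that, with
$s=\nu+d/2$ and $\iota=\min(1,2\nu)$, and for all multi-indices $\gamma$,
\[
S^{-1}(\zeta)=c|\zeta|^{2s}+O(\br\zeta^{2s-\iota}),\qquad
\partial^\gamma S^{-1}(\zeta)=O(\br\zeta^{2s-|\gamma|}).
\]
\end{assum}

This holds for all Mat\'ern covariances, for which $S^{-1}$ is proportional
to $(a^2+|\zeta|^2)^s$. It also holds for the exponential covariances
$e^{-a|y|^{2\nu}}$, $0<\nu<1$, by the classical expansion of isotropic stable
densities (see Kolokoltsov, 2000). Fix a prediction point~$x$.

\begin{assum}\label{a:des}
The sequence $(x_n)$ lies in a fixed bounded set and is adapted to a
filtration $(\FF_n)$. There are constants $M,r_0>0$ such that the law of
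$x_n$ given $\FF_{n-1}$ has a density that is at most $M$ everywhere, and at
least $1/M$ on the ball $B(x,r_0)$.
\end{assum}

Independent sampling is the main example. The density may also depend in any
way on earlier points and observations.

Let $\lambda_{n,1},\dots,\lambda_{n,n}$ be the kriging weights at $x$, that
is, the solution of $\sum_j\lambda_{n,j}k(x_i-x_j)=k(x_i-x)$, $i\le n$. Put
\[
\hat f_n(x)=\sum_{i\le n}\lambda_{n,i}f(x_i),\qquad
\Lambda_n=\sum_{i\le n}|\lambda_{n,i}| .
\]
Almost surely, the points $x,x_1,x_2,\dots$ are distinct and the design
accumulates at~$x$. Hence $\hat f_n(x)\to f(x)$ for all $f\in\HH$, and so for
all smooth~$f$. By Theorem~2 of Vazquez and Bect (2009), this extends to all
continuous $f$ if and only if $\sup_n\Lambda_n<\infty$.

\begin{problem}
Decide whether $\Lambda_n$ is bounded. If it is not, find its rate of growth.
\end{problem}

\begin{problem}
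Find the moduli of continuity at $x$ that guarantee $\hat f_n(x)\to f(x)$
almost surely.
\end{problem}

All probabilities below refer to the design. No stochastic model is assumed
for~$f$.

\section{Growth of the Lebesgue constant}\label{s:leb}

Write $\Log t=\log(e+t)$. For $\nu>1/2$ and $t>0$, define
\begin{equation}\label{e:psi}
\Psi(t)=\begin{cases}
t^{-d/(2\nu-1)} & \text{if } 1/2<\nu<1,\\
(t\Log t)^{-d} & \text{if } \nu=1,\\
t^{-d} & \text{if } \nu>1,\ d\ge2,\\
t^{-1}(\Log t)^{\lfloor\nu\rfloor-1} & \text{if } \nu>1 \text{ is not an integer},\ d=1,\\
t^{-1}(\Log t)^{\nu-2}\Log\Log t & \text{if } \nu\in\{2,3,\dots\},\ d=1.
\end{cases}
\end{equation}

\begin{theorem}\label{t:leb}
Let Assumptions~\ref{a:cov} and~\ref{a:des} hold.
\begin{enumerate}[i)]
\item If $\nu>1/2$, there are $c,C,n_0>0$ such that
\[
c\,\Psi(t)\le\PP(\Lambda_n>t)\le C\,\Psi(t)\qquad(n\ge n_0,\ t\ge1).
\]
\item If $\nu>1/2$ and $t_n\ge1$ is a non-decreasing sequence, then almost
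surely
\[
\limsup_{n\to\infty}\frac{\Lambda_n}{t_n}=
\begin{cases}
0&\text{if }\sum_n\Psi(t_n)/n<\infty,\\
\infty&\text{if }\sum_n\Psi(t_n)/n=\infty.
\end{cases}
\]
\item If $\nu\le1/2$, then for every $\alpha\ge1$ we have
$\PP(\Lambda_n>t)\le C_\alpha t^{-\alpha}$ for all large $n$ and all $t>0$,
and $\Lambda_n=o((\log n)^{1/\alpha})$ almost surely. If moreover $d\ge2$,
then $\sup_n\Lambda_n=\infty$ almost surely.
\end{enumerate}
\end{theorem}

Since $\sum_i\lambda_{n,i}\to1$, it follows that for every $d$ and $\nu$,
almost surely,
\begin{equation}\label{e:lil}
\limsup_{n\to\infty}\frac{\log\Lambda_n}{\log\log n}
=\beta_*:=\frac{\min\{1,(2\nu-1)_+\}}{d}.
\end{equation}
We can now decide the criterion of Vazquez and Bect for almost every design.

\begin{corollary}
Let $k$ be a Mat\'ern or exponential covariance, and let
Assumption~\ref{a:des} hold. The event that $\hat f_n(x)\to f(x)$ for all
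continuous $f$ has probability one if $d=1$ and $\nu\le1/2$, and probability
zero otherwise.
\end{corollary}

\begin{proof}
Theorem~\ref{t:leb} gives the second case. The first is classical potential
theory. There $S^{-1}$ is a Bernstein function of $\zeta^2$. This is clear for
the Mat\'ern family, as $s\le1$. The exponential covariance is completely
monotone on $(0,\infty)$, so $S$ is a Stieltjes function of $\zeta^2$, whose
reciprocal is a Bernstein function (Schilling, Song and Vondra\v{c}ek, 2012,
Chapter~7). Thus $\nr\cdot_\HH^2$ is a Dirichlet form, and truncation to
$[-1,1]$ does not increase it. The minimal-norm interpolant of data in
$[-1,1]$ therefore stays in $[-1,1]$, which means $\Lambda_n\le1$.
\end{proof}

\section{Pointwise consistency for continuous functions}\label{s:con}

Let $\omega:(0,\infty)\to(0,1]$ be non-decreasing, with $\omega(0+)=0$. Let
$C_\omega$ be the set of continuous $f$ such that
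$f(y)-f(x)=O(\omega(|y-x|))$ as $y\to x$.

\begin{theorem}\label{t:con}
Let Assumptions~\ref{a:cov} and~\ref{a:des} hold.
\begin{enumerate}[i)]
\item For every continuous $f$, $\hat f_n(x)\to f(x)$ in probability.
\item Let $\nu>1/2$. If
\begin{equation}\label{e:dini}
\int_0^1\Psi\Big(\frac1{\omega(h)}\Big)\frac{dh}{h}<\infty,
\end{equation}
then, almost surely, $\hat f_n(x)\to f(x)$ for all $f\in C_\omega$. If
\eqref{e:dini} fails, there is a non-random $f\in C_\omega$ such that
$\limsup_n|\hat f_n(x)|=\infty$ almost surely.
\item Let $\nu\le1/2$. If $\int_0^1\omega(h)^\alpha\,dh/h<\infty$ for some
$\alpha\ge1$, then, almost surely, $\hat f_n(x)\to f(x)$ for all
$f\in C_\omega$.
\end{enumerate}
\end{theorem}

For these designs, the claim of Yakowitz and Szidarovszky is thus true in
probability. For almost sure convergence, H\"older continuity of any order is
enough, however large $\nu$ is. If $\nu>1/2$, the modulus
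$(\Log(1/h))^{-\beta}$ is sufficient for $\beta>\beta_*$ and insufficient for
$\beta<\beta_*$. At $\beta=\beta_*$ it is sufficient exactly when $\nu=1$ and
$d\ge2$.

One case remains partly open. For $\nu\le1/2$ and $d\ge2$, we obtain
unboundedness and the exponent in~\eqref{e:lil}, but no exact integral test.

For $\nu>1/2$, the large weights come from tight clusters of design points
near~$x$. That uneven spacing can make cubic spline interpolation diverge has
been known since Nord (1967). Our task is to measure the effect of a cluster
exactly, and uniformly in the rest of the design. Lemma~\ref{l:scr} adapts to
non-local operators the idea, found in Matveev (1992) and Hangelbroek,
Narcowich and Ward (2010), of deriving decay from an inequality for functions
with many zeros. The use of random signs to build a divergent $f$ follows
Stein (1961).

\section{Localization of the kriging equations}\label{s:loc}

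After a translation, a dilation and a normalization of $k$, we may assume
that $x=0$, that the design lies in the unit ball, that $r_0\le1$, and that
$c=1$ in Assumption~\ref{a:cov}. Let $L$ be the Fourier multiplier with symbol
$S^{-1}$, so that $Lk=\delta_0$ and $(v,w)_\HH=\br{Lv,w}$. The space $\HH$ is
the Sobolev space $H^s$, with an equivalent norm. Let $B_t$ be the open ball
of radius $t$ centred at~$0$. Constants implied by $\lesssim$ and $\asymp$
never depend on the realized design or on the scale.

Give $H^s$ the inner product $(v,w)_s=\br{(1-\Delta)^sv,w}$. Its reproducing
kernel is a Mat\'ern function $G$, and we write $G_y=G(\cdot-y)$. The function
$G$ is radial and smooth away from~$0$. We use the following standard
properties, with $\gamma(|y|)=G(0)-G(y)$.
\begin{itemize}
\item If $\nu<1$, then $\gamma(q)\sim cq^{2\nu}$ as $q\to0$. Moreover
$G\in C^{0,2\nu}$ if $\nu\le1/2$, and $\nabla G\in C^{0,2\nu-1}$ if $\nu>1/2$.
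\item If $\nu$ is an integer, then $G\in C^{2\nu-1}$ and, along lines through
$0$, $(-1)^\nu G^{(2\nu)}(y)=c\log(1/|y|)+O(1)$ for $|y|\le2$, with $c>0$.
\item If $\nu\le1$, then $\gamma'(q)\asymp\gamma(q)/q$ for small $q$. If
$\nu=1$, then $\gamma(q)\asymp q^2\log(e/q)$.
\end{itemize}

Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$.
Put $\tilde\chi=\chi(\cdot/4)$, and
\[
\nr W_*=\nr{\tilde\chi W}_s+\int|W(y)|\br y^{-d-2s}dy,\qquad
|W|_s^2=\int|\zeta|^{2s}|\widehat W(\zeta)|^2d\zeta .
\]
We have $|W(t\cdot)|_s=t^\nu|W|_s$, and $\nr{W(\cdot/t)}_s\le t^{-\nu}\nr W_s$
for $t\le1$.

\begin{lemma}\label{l:poi}
There are disjoint closed balls $Q_1,\dots,Q_J\subset B_2\setminus\bar B_1$
such that, for all $W\in H^s$,
\[
\nr W_*\lesssim|W|_s+\max_j\min_{Q_j}|W| .
\]
\end{lemma}

\begin{proof}
Split $W=W_1+W_2$ into frequencies $|\zeta|\le1$ and $|\zeta|>1$. Then
$\nr{W_2}_s\lesssim|W|_s$. By Cauchy--Schwarz, every derivative of $W_1$ of
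order greater than $\nu$ is uniformly $O(|W|_s)$. Let $p$ be the Taylor
polynomial of $W_1$ at $0$ of degree $\lfloor\nu\rfloor$. Since
$\lfloor\nu\rfloor+1<2s$, we get $\nr{W-p}_*\lesssim|W|_s$. Take for the $Q_j$
small balls around a unisolvent set for polynomials of this degree. Then
$\nr p_*\lesssim\max_j|p(y_j)|$ for any choice of $y_j\in Q_j$.
\end{proof}

In the rest of this section and in the next, $A=\{x_1,\dots,x_n\}$ is a fixed
subset of $B_1\setminus\{0\}$, with weights $\lambda_i$, and $x_0=0$. The
function $u=k-\sum_i\lambda_ik(\cdot-x_i)$ satisfies
\[
u|_A=0,\qquad Lu=\delta_0-\sum_i\lambda_i\delta_{x_i},\qquad
\nr u_\HH^2=u(0)\le k(0).
\]

\begin{lemma}\label{l:loc}
Let $z\in\RR^d$, $0<t\le1$, $U=u(z+t\cdot)$ and $y_i=(x_i-z)/t$. Then
\begin{equation}\label{e:loc}
\chi U=t^{2\nu}\Big(\chi(y_0)G_{y_0}-\sum_{i\ge1}\chi(y_i)\lambda_iG_{y_i}\Big)+g,
\qquad\nr g_{s+\iota}\lesssim\nr U_* .
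\end{equation}
\end{lemma}

\begin{proof}
Let $L_t$ have symbol $t^{2s}S^{-1}(\zeta/t)$. Then
$L_tU=t^{2\nu}(\delta_{y_0}-\sum_i\lambda_i\delta_{y_i})$. It therefore
suffices to bound, in $H^{\iota-s}$,
\[
(1-\Delta)^s(\chi U)-\chi L_tU
=\big((1-\Delta)^s-L_t\big)(\chi U)+[L_t,\chi](\tilde\chi U)
-\chi L_t\big((1-\tilde\chi)U\big).
\]
The first multiplier is $O(\br\zeta^{2s-\iota})$, uniformly in~$t$. Since
$2s>1$, the kernel of the commutator on the Fourier side is
\[
O\big(|\zeta-\zeta'|\,(\br\zeta+\br{\zeta'})^{2s-1}\,|\widehat\chi(\zeta-\zeta')|\big).
\]
By the inequalities of Peetre and Young, the commutator maps $H^s$ boundedly to
$H^{1-s}$. Finally, the convolution kernel $K_t$ of $L_t$ satisfies
\begin{equation}\label{e:ker}
|\partial^\gamma K_t(y)|\lesssim|y|^{-d-2s-|\gamma|}\qquad(y\ne0).
\end{equation}
For $t=1$ this is the kernel estimate for symbols of order $2s$ (Stein, 1993,
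Section~VI.4), and it is invariant under scaling. So every derivative of the
third term, which is supported in $B_1$, is $O(\nr U_*)$.
\end{proof}

Put $r_1=r_0/2$ and $b=d-\iota/8$. Given $\varepsilon\in(0,1/2)$, call
$\rho\in(0,r_1]$ \emph{admissible} if $\rho=r_1$, or if $A$ meets the ball
$B(y,\varepsilon(\rho+|y|))$ for every $|y|\le r_0$. Adding points to $A$
preserves admissibility.

\begin{lemma}\label{l:scr}
One can fix $\varepsilon$ so that, for every admissible $\rho$ and every
$|z|\le1$, with $R=R(z)=(\rho+|z|)/8$,
\[
\nr{u(z+R\,\cdot)}_*\lesssim\rho^{2\nu}(\rho/R)^b .
\]
\end{lemma}

\begin{proof}
If $\rho=r_1$, use $\nr u_s\lesssim1$. Otherwise put $U_z=u(z+R(z)\cdot)$,
$e(z)=\nr{\chi U_z}_s$, and
\[
\MM=\sup_{|z|\le r_1}R(z)^be(z)<\infty .
\]
Then $|u(y)|\lesssim\MM R(y)^{-b}$ for $|y|\le r_1$. The constants below do
not depend on~$\varepsilon$.

We first control the exterior part of $u$. Write $u=v_1+v_2+v_3$, with
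$v_1=\chi(4\cdot/r_1)u$ and $v_3=(1-\chi(\cdot/r_1))u$. Since $b<d$, we have
$\nr{v_1}_{L^1}\lesssim\MM$. Since $v_2$ is supported in
$r_1/8\le|y|\le r_1$, a finite covering gives $\nr{v_2}_s\lesssim\MM$. The
function $v_3$ vanishes on $A\cup\{0\}$, so $(u,v_3)_\HH=0$. The supports of
$v_1$ and $v_3$ are at least $r_1/4$ apart, so \eqref{e:ker} gives
\[
\nr{v_3}_\HH^2=-(v_1+v_2,v_3)_\HH\lesssim\MM\nr{v_3}_s .
\]
Hence $|u(y)|\lesssim\MM$ for $|y|\ge r_1$, and $e(z)\lesssim\MM R(z)^{-b}$
for all $|z|\le2$.

Now let $|z|\le1$ and $R=R(z)$. On $B(z,4R)$ the function $R(\cdot)$ lies
between $R/2$ and $3R/2$. A covering by boundedly many balls gives
$\nr{\tilde\chi U_z}_s\lesssim\MM R^{-b}$. Since $|z|\le8R$, the integral in
$\nr{U_z}_*$ is at most a constant times
\[
R^{2s}\int\MM(|y|^{-b}+1)(R+|y|)^{-d-2s}dy\lesssim\MM R^{-b}.
\]
Thus $\nr{U_z}_*\lesssim\MM R^{-b}$, and it remains to bound~$\MM$.

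Let $\delta>0$. If $\varepsilon$ is small enough, then
$\nr v_{s-\iota}\le\delta\nr v_s$ for every $v$ supported in $\bar B_1$ that
has a zero within $9\varepsilon$ of each point. Indeed, a sequence of
counterexamples of norm one, with $\varepsilon\to0$, would have a subsequence
converging uniformly and in $H^{s-\iota}$, and the limit would be zero. For
$|z|\le r_1$, admissibility lets us apply this to $v=\chi U_z$. Take the inner
product of \eqref{e:loc} with $\chi U_z$, which vanishes at
$y_1,\dots,y_n$:
\[
e(z)^2\lesssim R^{2\nu}\mathbf 1_{|z|<R}\,e(z)+\delta\nr{U_z}_*\,e(z).
\]
As $|z|<R$ implies $R<\rho$, we obtain
$\MM\le C\rho^{2\nu+b}+C\delta\MM$. Choose $\delta=1/(2C)$.
\end{proof}

\section{Bounds for the kriging weights}\label{s:wei}

Set $r=\lfloor\nu\rfloor$ if $d=1$ and $\nu>1$, and $r=1$ otherwise. When
$\nu>1/2$, the clusters that determine $\Psi$ have $r+1$ points.

For a finite set $Y$, let $P_Yg$ be the interpolant of $g$ on $Y$ from the
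span of the $G_y$, $y\in Y$. Let $c_y(g)$ be its coefficient on~$G_y$. If $Y$
consists of $r+1$ points on a line, let $D$ be the divided difference of order
$r$ on $Y$ along that line, and let $G_D$ be its representer in~$H^s$.

\begin{lemma}\label{l:clu}
Let $y\in Y\subset\bar B_1$ and $P'=P_{Y\setminus\{y\}}$.
\begin{enumerate}[i)]
\item Let $\nu<1$, $\#Y\le m$, and
$q=\min(1,\operatorname{dist}(y,Y\setminus\{y\}))$. Then
$|c_y(g)|\le C_m\,q^{\iota-2\nu}\nr g_{C^{0,\iota}}$.
\item Let $\nu=r$ and $\#Y=r+1$, the other points being at distances
$q_1\le\dots\le q_r\le1$ from~$y$. Then
\[
|DP'g|\lesssim\nr g_{C^{r-1}},\qquad
|c_y(g)|\asymp\frac{|D(g-P'g)|}{q_1\cdots q_r\log(e/q_r)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) We prove the bound by induction on $m$, together with the boundedness of
$P_Y$ on $C^{0,\iota}$ by a constant depending only on~$m$. The case $m=1$ is
clear. Let $y'$ be the nearest neighbour of~$y$. We have
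\begin{equation}\label{e:upd}
c_y(g)=\frac{(g-P'g)(y)}{\nr{(I-P')G_y}_s^2},\qquad
P_Yg=P'g+c_y(g)\,(I-P')(G_y-G_{y'}).
\end{equation}
Testing against $\chi((\cdot-y)/q)$ shows that the denominator is
$\gtrsim q^{2\nu}$. The numerator is $O(q^\iota\nr g_{C^{0,\iota}})$ by
induction, because $g-P'g$ vanishes at~$y'$. Since
$\nr{G_y-G_{y'}}_{C^{0,\iota}}\lesssim q^{2\nu-\iota}$, the second identity
closes the induction.

ii) Let $D_0,\dots,D_{r-1}$ be the Newton divided differences on
$Y\setminus\{y\}$. The Newton polynomials times $\tilde\chi$ form a
biorthogonal system that is bounded in~$H^s$. So the Gram matrix of the
$G_{D_j}$ has a bounded inverse. Also $DG_{D_j}=O(1)$, as $G\in C^{2r-1}$.
This gives the first estimate.

Next, with $v=\nr{(I-P')G_D}_s^2$,
\[
P_Yg=P'g+v^{-1}D(g-P'g)\,(I-P')G_D ,
\]
and the coefficient of $G_y$ in $G_D$ is $\pm1/(q_1\cdots q_r)$. It remains to
show that $v\asymp\log(e/q_r)$. By the Peano representation,
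$Dg=\frac1{r!}\int g^{(r)}d\mu$. Here $\mu$ is a probability measure on the
convex hull of $Y$, whose density is a B-spline bounded by $r/q_r$. For two
such differences on the same line,
\begin{equation}\label{e:log}
(G_D,G_{D'})_s=c\iint\log\frac1{|w-w'|}\,\mu(dw)\,\mu'(dw')+O(1),\qquad c>0 .
\end{equation}
Thus $\nr{G_D}_s^2=c\log(1/q_r)+O(1)$, while
$\nr{P'G_D}_s^2=DP'G_D=O(1)$ by the first estimate. Finally $v\gtrsim1$: test
against $\tilde\chi$ times the monic polynomial of degree $r$ that vanishes on
$Y\setminus\{y\}$.
\end{proof}

We now quantify how crowded the neighbourhood of a design point is. When
$\nu\le1/2$, we fix any $\alpha\ge1$ and set $\Psi(t)=t^{-\alpha}$. When
$\nu>1/2$, let $-\alpha$ be the power of $t$ in~\eqref{e:psi}, so that
$\alpha\ge1$ again. In all cases, for each $\delta>0$,
\begin{equation}\label{e:reg}
K^{-\alpha-\delta}\Psi(t)\lesssim\Psi(Kt)\lesssim K^{-\alpha+\delta}\Psi(t)
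\qquad(K\ge1,\ t>0).
\end{equation}

An integer $m$ is specified below. Given $z_1,\dots,z_l\in B_1\setminus\{0\}$
with $0\le l\le m$, label them by increasing norm. Put $q_j=|z_j|$ for
$j\le l$, and $q_j=1$ for $j>l$. Define
\[
T_0=\begin{cases}
q_1^{\iota-2\nu}&\text{if }\nu<1,\\
(q_1\cdots q_r\log(e/q_r))^{-1}&\text{if }\nu=r,\\
(q_1\cdots q_r)^{-1}&\text{if }\nu>r,
\end{cases}
\]
and define $m$ and $T=T(z_1,\dots,z_l)$ as follows:
\[
\begin{array}{llll}
\text{(a)}&\nu<1:&m=\lceil\alpha\rceil+2,&T=T_0\,q_m^{-1};\\[2pt]
\text{(b)}&\nu=r:&m=r+1,&T=T_0\,q_m^{-1/2};\\[2pt]
\text{(c)}&\nu>r,\ d=1:&m=r+1,&T=T_0\,q_m^{r-\nu};\\[2pt]
\text{(d)}&\nu>1,\ d\ge2:&m=\lceil\nu\rceil+1,&T=\min(1,q_2/\vartheta)/(q_1\cdots q_m).
\end{array}
\]
In (d), $\vartheta$ is the sine of the angle between $z_1$ and $z_2$, and
$\vartheta=1$ if $l<2$.

\begin{proposition}\label{p:up}
There are $a>d$ and $C_0$ with the following property. Let $\rho$ be
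admissible and $0<h\le\rho/16$. Let $x_i+hz_1,\dots,x_i+hz_l$ be those of the
$m$ nearest neighbours of $x_i$ in $A$ that lie at distance less than~$h$.
Then
\[
|\lambda_i|\lesssim(\rho/h)^{C_0}\,(1+|x_i|/h)^{-a}\,T(z_1,\dots,z_l).
\]
\end{proposition}

\begin{proof}
Put $\nu'=\nu-\iota/4$ and $a=b+\nu'>d$. Let $R=R(x_i)\ge2h$ and
$U=u(x_i+R\cdot)$. Since $\rho/R\le8(\rho/h)(1+|x_i|/h)^{-1}$, it suffices to
prove
\begin{equation}\label{e:goal}
|\lambda_i|\lesssim(\rho/h)^{2\nu}(\rho/R)^a\,T .
\end{equation}

\emph{Cases (c) and (d).} Let
\[
\varphi(y)=\chi(y/q_m)\prod_{j\le l}\big(1-y\cdot z_j/|z_j|^2\big).
\]
Then $\varphi((\cdot-x_i)/h)$ equals one at $x_i$ and vanishes on the rest
of~$A$. By scaling,
\begin{equation}\label{e:phi}
\nr\varphi_s\lesssim q_m^{m-\nu}/(q_1\cdots q_m).
\end{equation}
In case (d), if $l\ge2$ and $\vartheta>0$, we may replace the first two
factors by a single affine function that equals one at $0$ and vanishes at
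$z_1$ and~$z_2$. Its gradient can be taken of norm
$|z_1-z_2|/(q_1q_2\vartheta)\le2/(q_1\vartheta)$. Since $m-1\ge\nu$, this
choice gives $\nr\varphi_s\lesssim(q_2/\vartheta)/(q_1\cdots q_m)$. In both
cases we can therefore arrange that $\nr\varphi_s\lesssim T$.

Take the inner product of \eqref{e:loc} with $\varphi(R\cdot/h)$, which is
supported in $B_{1/2}$. We get
\[
|\lambda_i|\lesssim\big(\mathbf 1_{|x_i|<h}+R^{-2\nu}(R/h)^\nu\nr U_*\big)\nr\varphi_s ,
\]
and Lemma~\ref{l:scr} gives~\eqref{e:goal}. By~\eqref{e:phi}, the same
argument settles case (b) when $q_r=1$.

\emph{Case (a), and case (b) with $q_r<1$.} Let $t=hq_m$, $\tau=t/R\le1/2$,
and $V=U(\tau\cdot)=u(x_i+t\cdot)$. The function $\tilde\chi U$ has H\"older
norm of order $\nu'$ at most $C\nr U_*$, and vanishes at~$0$. If $\nu=r\ge2$,
it has $r+1$ zeros in $[-\tau,\tau]$. Using Rolle's theorem in this last case,
we find $|U|\lesssim\tau^{\nu'}\nr U_*$ on $B_{2\tau}$.

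Lemma~\ref{l:poi}, applied to $W=(\tilde\chi U)(\tau\cdot)$, gives
$\nr W_*\lesssim\tau^{\nu'}\nr U_*$. The difference $V-W$ vanishes on
$B_{2/\tau}$, so $\nr{V-W}_*\lesssim\tau^{2s}\nr U_*$. Hence
$\nr V_*\lesssim\tau^{\nu'}\nr U_*$.

Apply Lemma~\ref{l:loc} to~$V$. Since $\chi V$ vanishes on the rescaled
design, $\sum_j\chi(y_j)\lambda_jG_{y_j}$ interpolates there the function
$g_1=\chi(y_0)G_{y_0}+t^{-2\nu}g$. The sum involves only $x_i$ and at most
$m-1$ of its nearest neighbours. The norm of $g_1$, in $C^{0,\iota}$ in case
(a) and in $C^r$ in case (b), is
\[
\lesssim\mathbf 1_{|x_i|<h}+t^{-2\nu}\tau^{\nu'}\rho^{2\nu}(\rho/R)^b
\lesssim q_m^{\nu'-2\nu}(\rho/h)^{2\nu}(\rho/R)^a .
\]
We apply Lemma~\ref{l:clu} with the distances $q_j/q_m$. In case (a),
\eqref{e:goal} follows from
$q_m^{\nu'-2\nu}(q_1/q_m)^{\iota-2\nu}\le T$. In case (b), it follows from
\[
\frac{q_m^{\nu'-2\nu+r}}{q_1\cdots q_r\log(eq_m/q_r)}
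\le q_m^{-1/4}\log(e/q_m)\,T_0\lesssim T .\qedhere
\]
\end{proof}

We turn to lower bounds. Say that $A$ \emph{isolates} a finite set
$Y\subset B_{1/2}$ at scale $h\le1$ if $A\cap B_h=hY$ and $A$ meets each of
$hQ_1,\dots,hQ_J$. The rest of $A$ is arbitrary.

\begin{proposition}\label{p:low}\mbox{}
\begin{enumerate}[i)]
\item Let $\nu>1/2$. There are $\theta\in(0,1/8]$ and $\delta,c>0$ with the
following property. Suppose that $A$ isolates
$Y=\{y,y+z_1,\dots,y+z_r\}$ at scale $h$, where $\#Y=r+1$,
$\theta\le|y|\le2\theta$ and $|z_j|\le\delta$. If $d\ge2$, suppose also that
the angle between $y$ and $z_1$ is at most~$\theta$. Then the weight of $hy$
has absolute value at least $c\,T_0(z_1,\dots,z_r)$.
\item Let $\nu\le1/2$ and $d\ge2$. For every $K$ there are an integer $p$ and
a non-empty open set $\Omega\subset(B_{1/2})^p$ such that
$\sum_i|\lambda_i|\ge K$ whenever $A$ isolates a configuration from~$\Omega$.
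\end{enumerate}
\end{proposition}

\begin{proof}
Put $U=u(h\cdot)$ and
\[
\sigma=\nr{G-P_YG}_s=\sup\{W(0):\nr W_s\le1,\ W|_Y=0\}.
\]
By Lemma~\ref{l:poi},
$\nr U_*^2\lesssim h^{2\nu}\nr u_\HH^2=h^{2\nu}U(0)\le h^{2\nu}\sigma\nr U_*$.
So, by Lemma~\ref{l:loc}, the weight of $hy$ for $y\in Y$ is
\begin{equation}\label{e:iso}
c_y(G+g_0),\qquad\text{where }\nr{g_0}_{s+\iota}\lesssim\sigma .
\end{equation}

i) We choose $\theta$ small first, and then $\delta\le\theta/2$.

Suppose that $\nu>r$. Then $H^s\subset C^{r,\kappa}$ for some
$\kappa\in(0,1)$, and Rolle's theorem along the line through $Y$ gives
$\sigma\lesssim\theta^{r+\kappa}$. For $d\ge2$ we use here that $r=1$ and that
this line passes within $2\theta^2$ of the origin. Let $\mathbf e=z_1/|z_1|$
and $\varphi(w)=\chi(w)\prod_j\mathbf e\cdot(w-y-z_j)$. Then
\[
c_y(G+g_0)\,\varphi(y)=(P_Y(G+g_0),\varphi)_s=\varphi(0)+O(\sigma).
\]
Since $|\varphi(0)|\gtrsim\theta^r$ and $|\varphi(y)|=q_1\cdots q_r$, the
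claim follows.

Suppose that $1/2<\nu\le1$, and put $g=G+g_0$ and $q=|z_1|$. In
\eqref{e:upd}, the denominator is at most $2\gamma(q)$ and the numerator is
$g(y)-g(y+z_1)+O(\gamma(q))$. We have
$|G(y)-G(y+z_1)|\gtrsim q\gamma(\theta)/\theta$, whereas
\[
\nr{g_0}_{C^1}\lesssim\sigma\lesssim\gamma(\theta)^{1/2}=o(\gamma(\theta)/\theta)
\qquad(\theta\to0).
\]
As $\gamma(q)=o(q)$, suitable $\theta$ and $\delta$ give
$|c_y(g)|\gtrsim q/\gamma(q)\asymp T_0$.

Suppose finally that $\nu=r\ge2$, so that $d=1$. Let $D'$ be the divided
difference on $\{0\}\cup(Y\setminus\{y\})$. The remainder formula for
polynomial interpolation gives $(I-P')G=\pi\,(I-P')G_{D'}$, where
$|\pi|=\prod_j|y+z_j|\asymp\theta^r$. By~\eqref{e:log}, both $DG_{D'}$ and
$\nr{G_{D'}}_s^2$ equal $c\log(1/\theta)+O(1)$. Also $DP'G_{D'}=O(1)$ by
Lemma~\ref{l:clu}. Therefore
\[
|D(I-P')G|\asymp\theta^r\log(1/\theta),\qquad
|D(I-P')g_0|\lesssim\sigma\lesssim\theta^r\sqrt{\log(1/\theta)} .
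\]
For small $\theta$ the first term dominates, and Lemma~\ref{l:clu} concludes.

ii) Fix a finite set $E\subset\RR^d\setminus\{0\}$ and let $Y=\theta E$. As
$\theta\to0$, the coefficients $c_{\theta e}(G)$ converge to the solution
$(w_e)$ of
\[
\sum_{e'\in E}w_{e'}|e-e'|^{2\nu}+\mu=|e|^{2\nu}\quad(e\in E),\qquad
\sum_{e\in E}w_e=1 .
\]
To see this, introduce the unknown
$\mu=G(0)(1-\sum_ec_{\theta e}(G))/\gamma(\theta)$ and divide the
interpolation equations by $\gamma(\theta)$. The limiting system is
non-singular because $|y|^{2\nu}$ is strictly conditionally negative definite.
By Lemma~\ref{l:clu}, the coefficients of $g_0$ are
$O(\sigma)=O(\theta^\nu)$, uniformly for $Y$ near $\theta E$. Since those of
$G$ depend continuously on $Y$, it suffices to find sets $E$ for which
$\sum_e|w_e|$ is arbitrarily large.

Let $E$ consist of two aligned regular $N$-gons in a plane, centred at $0$,
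with radii $1$ and $\varrho<1$. By symmetry, the weights are constant on each
polygon. Let $w$ be the total weight of the inner one, and let
\[
I(\varrho,\varrho')=\frac1{2\pi}\int_{-\pi}^{\pi}|\varrho e^{i\phi}-\varrho'|^{2\nu}d\phi .
\]
As $N\to\infty$, the coefficients of the linear equation for $w$ converge to
those of
\[
w\,\big[2I(\varrho,1)-I(\varrho,\varrho)-I(1,1)\big]
=1-\varrho^{2\nu}+I(\varrho,1)-I(1,1).
\]
The function $I$ is $C^1$ near $(1,1)$, because $|\phi|^{2\nu-1}$ is
integrable. It is symmetric and homogeneous of degree $2\nu$, so both partial
derivatives at $(1,1)$ equal $\nu I(1,1)$. As $\varrho\to1$, the bracket is
therefore $o(1-\varrho)$. The right side is
$\nu(2-I(1,1))(1-\varrho)+o(1-\varrho)$, and $I(1,1)<2^{2\nu}\le2$. So $|w|$
is as large as we wish if $\varrho$ is close to $1$ and $N$ is large.
\end{proof}

\section{Proof of Theorems~\ref{t:leb} and~\ref{t:con}}\label{s:pro}

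The function $\Psi$ enters through a volume computation.

\begin{lemma}\label{l:vol}
For $0\le l\le m$ and $t>0$, we have
$\vol\{z\in(B_1)^l:T>t\}\lesssim\Psi(t)$. If $\nu>1/2$ and $\delta\in(0,1)$ is
fixed, then $\vol\{z\in(B_\delta)^r:T_0>t\}\gtrsim\Psi(t)$ for $t\ge1$.
\end{lemma}

\begin{proof}
We first prove both bounds for~$T_0$. Only large $t$ matters, and the case
$r=1$ is immediate. For $r\ge2$ we have $d=1$, and we use
\[
v_l(\tau):=\vol\{q\in[0,1]^l:q_1\cdots q_l<\tau\}\asymp\tau\log^{l-1}(e/\tau)
\qquad(\tau\le1).
\]
This covers all cases except $\nu=r\le l$. In that case the volume is
comparable to
\[
\int_0^1q^{r-1}\,v_{r-1}\Big(\frac1{tq^r\log(e/q)}\Big)\,dq ,
\]
with upper limit $\delta$ for the lower bound. The range $q<1/t$ contributes
at most $t^{-r}$. For $q\ge1/t$, the integrand is
$\lesssim t^{-1}(\log t)^{r-2}/(q\log(e/q))$, and the reverse inequality holds
for $q\ge t^{-1/(2r)}$. Integration gives $t^{-1}(\log t)^{r-2}\log\log t$ on
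both sides.

In cases (a)--(c), $T=T_0q_m^{-\kappa}$ with $\kappa\alpha<d(m-r)$, and
$T=T_0$ unless $l=m$. For $l=m$, integrate first over the $r$ smallest points.
This leaves a constant times $\int\Psi(tq_m^\kappa)\,dz_{r+1}\cdots dz_m$,
which is $\lesssim\Psi(t)$ by~\eqref{e:reg}.

In case (d), $T=T_0$ if $l\le1$. If $l\ge2$, then $q_1T$ does not depend
on~$q_1$. Integrating over $q_1$ bounds the volume by a constant times
\[
t^{-d}\int\frac{\min(1,q_2/\vartheta)^d}{(q_2\cdots q_l)^d},
\]
where the integral is over $z_2,\dots,z_l$ and the direction of~$z_1$. The
numerator is at most
$(q_2/\vartheta)^{1/2}\le\vartheta^{-1/2}(q_2\cdots q_l)^{1/(2m)}$. Since
$\vartheta^{-1/2}$ is integrable on the sphere for $d\ge2$, the integral is
finite.
\end{proof}

Assumption~\ref{a:des} is used through the following inequality. Let $I$ and
$I'$ be disjoint finite sets of indices, and let $g\ge0$. Let $\phi_j\ge0$
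satisfy $\EE[\phi_j(x_j)\mid\FF_{j-1}]\le b_j$ for $j\in I'$, with constants
$b_j$. Integrating out the points from last to first gives
\begin{equation}\label{e:cond}
\EE\Big[g\big((x_i)_{i\in I}\big)\prod_{j\in I'}\phi_j(x_j)\Big]
\le M^{\#I}\prod_{j\in I'}b_j\int g .
\end{equation}
The reverse inequality holds, with $1/M$ in place of $M$, if the $b_j$ are
lower bounds and $g$ is supported in $(B_{r_0})^I$. Both hold conditionally on
$\FF_n$ if all the indices exceed~$n$.

Put $h_n=n^{-1/d}$ and $\eta=(a-d)/2$, and define
\[
\Lambda_N^*=\max_{N\le n\le2N}\ \sum_{i\le n}|\lambda_{n,i}|\,(1+|x_i|/h_N)^\eta .
\]

\begin{lemma}\label{l:max}
For all large $N$ and all $t>0$, $\PP(\Lambda_N^*>t)\lesssim\Psi(t)$.
\end{lemma}

\begin{proof}
Write $h=h_N$, and assume $16h<r_1$. Let $\rho$ be the smallest number
$2^jh<r_1$, $j\ge4$, that is admissible for $\{x_1,\dots,x_N\}$. Set
$\rho=r_1$ if there is none. Put
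\[
w_i=(1+|x_i|/h)^{-d-\eta},\qquad W=\sum_{i\le2N}w_i,\qquad Z=(\rho/h)^{C_0}(1+W).
\]
We claim that for every $K$, every $I\subset\{1,\dots,2N\}$ with $\#I\le m+1$,
and every $g\ge0$,
\begin{equation}\label{e:Z}
\EE\big[\mathbf 1_{Z\ge v}\,g\big((x_i)_{i\in I}\big)\big]\le C_K\,v^{-K}\int g
\qquad(v\ge1).
\end{equation}
First, $\EE[e^{w_j}\mid\FF_{j-1}]\le1+C/N$, so \eqref{e:cond} gives
$\EE[e^Wg]\lesssim\int g$. Second, suppose that $\rho>2^jh$ with $j\ge4$. Then
some ball $B(y,\varepsilon(2^jh+|y|))$ with $|y|\le r_0$ contains none of
$x_1,\dots,x_N$. Choose $j'\ge j$ with $2^{j'}h\le2^jh+|y|<2^{j'+1}h$. This
ball contains a member of a fixed family of $O(1)$ cubes in $B_{r_0}$, of side
$\asymp2^{j'}h$. Applying \eqref{e:cond} to the indices at most $N$ that are
not in $I$, we get
\[
\EE[\mathbf 1_{\rho>2^jh}\,g]\lesssim\sum_{j'\ge j}\exp(-c2^{j'd})\int g .
\]
These two estimates imply~\eqref{e:Z}.

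Let $T_i^*$ be the maximum of $T\big((x_{i_1}-x_i)/h,\dots,(x_{i_l}-x_i)/h\big)$
over $l\le m$ and over distinct indices $i_1,\dots,i_l\le2N$, different from
$i$, whose points lie in $B(x_i,h)$. Put $\Xi_i=ZT_i^*$. By
Proposition~\ref{p:up},
\begin{equation}\label{e:split}
\Lambda_N^*\lesssim\sum_i\frac{w_i\,\Xi_i}{1+W}
\le t+\sum_iw_i\,\Xi_i\mathbf 1_{\Xi_i>t}.
\end{equation}
Fix $p<1$ with $p(d+\eta)>d$. Sum \eqref{e:Z} over the tuples
$(i,i_1,\dots,i_l)$ and over the ranges $2^j\le Z<2^{j+1}$. There are
$O(N^{l+1})$ tuples, and rescaling contributes the factor
$h^{d(l+1)}=N^{-l-1}$. So Lemma~\ref{l:vol} and \eqref{e:reg} give, for $K$
large,
\[
\EE\sum_iw_i^p\mathbf 1_{\Xi_i>t}
\lesssim\sum_{j\ge0}2^{-jK}\Psi(2^{-j-1}t)\lesssim\Psi(t).
\]
By the subadditivity of $v\mapsto v^p$ and Markov's inequality,
\[
\PP\Big(\sum_iw_i\,\Xi_i\mathbf 1_{\Xi_i>t}>t\Big)
\le t^{-p}\,\EE\sum_iw_i^p\,\Xi_i^p\mathbf 1_{\Xi_i>t}
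\lesssim\sum_{j\ge0}2^{jp}\Psi(2^jt)\lesssim\Psi(t),
\]
because $p<1\le\alpha$. Now use \eqref{e:split} and~\eqref{e:reg}.
\end{proof}

For an integer $p$ and a Borel set $\Omega\subset(B_{1/2})^p$, let
$H_n(\Omega)$ be the event that $\{x_1,\dots,x_n\}$ isolates, at scale $h_n$,
a configuration from~$\Omega$.

\begin{lemma}\label{l:rec}
Fix $p$. For all large $n$, $\PP(H_n(\Omega))\gtrsim\vol\Omega$, uniformly
in~$\Omega$. If $\sum_j\vol\Omega_j=\infty$, then almost surely infinitely
many of the events $H_{2^j}(\Omega_j)$ occur.
\end{lemma}

\begin{proof}
Let $n'=\lfloor n/2\rfloor$, and let $E_n$ be the event that
$x_1,\dots,x_{n'}$ avoid $B_{h_n}$. Choose an ordered tuple of $p+J$ distinct
indices in $(n',n]$. Require the first $p$ of these points to form a
configuration in $h_n\Omega$, and the other $J$ to fall in
$h_nQ_1,\dots,h_nQ_J$. Require all remaining points with index in $(n',n]$ to
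avoid $B_{2h_n}$. By the reverse form of~\eqref{e:cond}, this has conditional
probability $\gtrsim n^{-p-J}\vol\Omega$ given $\FF_{n'}$. There are
$\asymp n^{p+J}$ tuples, and each outcome is counted at most $p!$ times. Hence
\[
\PP(H_n(\Omega)\mid\FF_{n'})\gtrsim\mathbf 1_{E_n}\vol\Omega .
\]

Each point avoids $B_{h_n}$ with conditional probability at least $1-C/n$, and
almost surely no point equals~$0$. So there is $c_0>0$ such that
\[
\liminf_n\PP(E_n\cap\Gamma)\ge c_0\,\PP(\Gamma)
\]
for every $\Gamma\in\bigcup_n\FF_n$. By approximation, this holds for every
$\Gamma$ in the generated $\sigma$-algebra. The first assertion follows.

For the second, take $\Gamma=\{\sum_j\mathbf 1_{E_{2^j}}\vol\Omega_j\le K\}$.
Then $\sum_j\PP(E_{2^j}\cap\Gamma)\vol\Omega_j\le K$, which forces
$\PP(\Gamma)=0$. Thus
$\sum_j\PP(H_{2^j}(\Omega_j)\mid\FF_{2^{j-1}})=\infty$ almost surely. L\'evy's
conditional Borel--Cantelli lemma (Williams, 1991, Section~12.15) concludes.
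\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:leb}]
Lemma~\ref{l:max} gives the upper tail bounds. By~\eqref{e:reg}, the series
$\sum_n\Psi(t_n)/n$ and $\sum_j\Psi(t_{2^j})$ converge or diverge together,
and multiplying $t_n$ by a constant changes neither. If they converge,
Lemma~\ref{l:max} and the Borel--Cantelli lemma give
$\Lambda^*_{2^j}/t_{2^j}\to0$, hence $\Lambda_n/t_n\to0$. This also proves the
growth bound in~iii), where $\alpha$ is arbitrary.

Let $\nu>1/2$. Let $\Omega(t)$ be the set of configurations in
Proposition~\ref{p:low}~i) for which $cT_0>t$. By Lemma~\ref{l:vol},
$\vol\Omega(t)\gtrsim\Psi(t)$ for $t\ge1$, since the angle condition costs
only a constant factor. Lemma~\ref{l:rec} gives the lower bound in~i). Applied
to $\Omega_j=\Omega(Kt_{2^j})$ for $K=1,2,\dots$, it gives the divergent case
of~ii). Applied to the fixed sets of Proposition~\ref{p:low}~ii), it gives the
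last assertion of~iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:con}]
For smooth $\varphi$, almost surely,
\[
|\hat f_n(0)-f(0)|\le(1+\Lambda_n)\sup_{B_1}|f-\varphi|+o(1).
\]
Since $(\Lambda_n)$ is bounded in probability, this proves~i).

Assume \eqref{e:dini}, with $\Psi(t)=t^{-\alpha}$ in the case of~iii).
Equivalently, $\sum_j\Psi(1/\omega_j)<\infty$, where
$\omega_j=\omega(2^{-j/d})$. Put
$\omega_j^*=\max_{0\le l\le j}2^{-\eta(j-l)/d}\omega_l$. Then
$\omega(|y|)\lesssim\omega_j^*(1+2^{j/d}|y|)^\eta$ on $B_1$, and
\eqref{e:reg} gives
\[
\sum_j\Psi(1/\omega_j^*)\lesssim\sum_j\sum_{l\le j}2^{-\eta(j-l)/(2d)}\,\Psi(1/\omega_l)<\infty .
\]
By Lemma~\ref{l:max}, $\omega_j^*\Lambda^*_{2^j}\to0$ almost surely. For
$f\in C_\omega$ and $2^j\le n\le2^{j+1}$,
\[
|\hat f_n(0)-f(0)|\le C_f\,\omega_j^*\Lambda^*_{2^j}
+|f(0)|\,\Big|1-\sum_i\lambda_{n,i}\Big| .
\]
The last term tends to zero because constants are smooth. This proves iii) and
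the first half of~ii).

Now let $\nu>1/2$ and suppose that \eqref{e:dini} fails. Put
$\tau_j=1/\omega(\theta h_{2^j}/2)$, so that $\sum_j\Psi(\tau_j)=\infty$.
Choose $1\le K_j\to\infty$ with $\sum_j\Psi(K_j\tau_j)=\infty$. By
Lemma~\ref{l:rec} and Proposition~\ref{p:low}, almost surely there are
infinitely many $n=2^j$ for which some $i\le n$ satisfies
\begin{equation}\label{e:big}
\theta h_n\le|x_i|\le2\theta h_n,\qquad|\lambda_{n,i}|\ge K_j\tau_j .
\end{equation}

In each shell $\{2^{-l-1}<|y|<2^{-l}\}$, $l\ge0$, choose finitely many smooth
functions $0\le\varphi_{l,p}\le1$ with disjoint compact supports of diameter
at most $2^{-3dl}$. Choose them so that the sets $\{\varphi_{l,p}=1\}$ cover
the shell up to a set of volume at most $2^{-3dl}$. By the Borel--Cantelli
lemma, almost surely the following holds for all large~$l$: none of the first
$2^{dl}$ points lies in this exceptional set, and no two of them are within
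$2^{-3dl}$ of each other.

Let $\epsilon_{l,p}$ be independent symmetric signs, independent of the
design, and put
\[
f=\sum_{l,p}\epsilon_{l,p}\,\omega(2^{-l-1})\,\varphi_{l,p}.
\]
Then $f\in C_\omega$ for every choice of signs. Fix a design with the almost
sure properties above. If the point $x_i$ in \eqref{e:big} lies in shell $l$,
then $n\le2^{dl}$ and $\omega(2^{-l-1})\ge1/\tau_j$. For large $j$, some
$\varphi_{l,p}$ therefore equals one at $x_i$ and vanishes at the other points
among $x_1,\dots,x_n$. The coefficient of $\epsilon_{l,p}$ in $\hat f_n(0)$
then has absolute value at least~$K_j$. So $|\hat f_n(0)|\ge K_j$ with
probability at least $1/2$ over the signs.

It follows that $\limsup_n|\hat f_n(0)|=\infty$ with probability at least
$1/2$ over the signs. Changing finitely many signs changes $f$ by a smooth
function, whose predictions converge. By Kolmogorov's zero--one law, the
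probability is one. By Fubini's theorem, almost every choice of signs gives a
function $f$ for which the divergence is almost sure.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

De Marchi, S. and Schaback, R. (2010). Stability of kernel-based
interpolation. \emph{Adv. Comput. Math.} 32, 155--161.

Ehring, T., Vogel, M.-P. and Haasdonk, B. (2025). Escaping the native space of
Sobolev kernels by interpolation. arXiv:2512.07262.

Hangelbroek, T., Narcowich, F. J. and Ward, J. D. (2010). Kernel approximation
on manifolds I: bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.} 42,
1732--1760.

Kolokoltsov, V. (2000). Symmetric stable laws and stable-like jump-diffusions.
\emph{Proc. London Math. Soc.} 80, 725--768.

Matveev, O. V. (1992). Spline interpolation of functions of several variables
and bases in Sobolev spaces. \emph{Trudy Mat. Inst. Steklov.} 198, 125--152.

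Narcowich, F. J., Ward, J. D. and Wendland, H. (2006). Sobolev error estimates
and a Bernstein inequality for scattered data interpolation via radial basis
functions. \emph{Constr. Approx.} 24, 175--186.

Nord, S. (1967). Approximation properties of the spline fit. \emph{BIT} 7,
132--144.

Okano, R., Kurisu, D. and M\"uller, H.-G. (2026). Fr\'echet kriging for metric
space-valued spatial data. arXiv:2610.32979.

Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein
Functions}, 2nd edition. De Gruyter.

Stein, E. M. (1961). On limits of sequences of operators. \emph{Ann. of Math.}
74, 140--170.

Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

Vazquez, E. and Bect, J. (2009). Pointwise consistency of the kriging
predictor with known mean and covariance functions. arXiv:0912.1479.

Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University
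Press.

Yakowitz, S. J. and Szidarovszky, F. (1985). A comparison of kriging with
nonparametric regression methods. \emph{J. Multivariate Anal.} 16, 21--53.

\endgroup
\end{document}
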